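\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bm}{{\bf m}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\head}[1]{\bigskip\noindent{\large\bf #1}\medskip}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{A short proof of asymptotic normality for post-Dantzig estimation in non-sparse models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear model is not sparse, a sub-model chosen by the Dantzig selector is generally biased. Lin, Zhu and Gai (2010) proposed a kernel adjustment and stated that it yields asymptotically normal estimators, whether its index is given or estimated. We show by examples that these statements are false as printed. We then prove their conclusions, for the same estimators and any number of predictors, under corrected hypotheses. For a given index the proof consists of one counting inequality and one conditional variance bound, and it gives a necessary and sufficient condition for the stated limit. An estimated index is reduced to a given one by adding Gaussian noise and removing it with a finite difference. No density estimation, trimming, sample splitting or empirical process theory is used.

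\medskip
{\it Keywords.} Asymptotic normality, bias correction, Dantzig selector, generated covariate, partially linear model.

\medskip
{\it AMS subject classification}: 62F12, 62G05, 62G20.

\medskip
{\it Running head.} A short proof for post-Dantzig estimation.
\end{abstract}

\head{1. Introduction}

Root-$n$ inference after variable selection is difficult when the discarded predictors still affect the response. Lin, Zhu and Gai (2010), hereafter LZG, summarize these predictors by a low-dimensional variable and fit a partially linear model. Their main result is the asymptotic normality of the fitted coefficients. It is stated for a given index (their Theorem 3.1) and for an index estimated by the Dantzig selector (their Theorem 3.2 and Corollary 3.3). The first part is referred to Theorem 2.1.2 of H\"ardle {\it et al.} (2000), and the second is argued by expanding kernel density estimators. Later versions of the work (Lin, Zhu and Gai 2011, 2014) change the hypotheses, and the last one drops the index. We are concerned with the 2010 statements.

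Several methods are available for results of this type. Robinson (1988) treats a trimmed kernel estimator by a long series of moment bounds. The closest argument to ours is the matrix decomposition of Speckman (1988), which needs conditions on the smoother matrix. For series estimators that matrix is a projection, and its norms come for free (Donald and Newey 1994). Cross-fitting gives a short proof, but for a different estimator (Chernozhukov {\it et al.} 2018). Chen {\it et al.} (2022) avoid it by assuming leave-one-out stability. Estimated covariates are usually handled by uniform expansions of the smoother; see Wang {\it et al.} (2010) and Mammen {\it et al.} (2016).

However, no method can prove the statements of LZG literally, because they are false. Their condition for unbiasedness does not make the model unbiased, their bandwidth may leave a smoothing bias, and an estimated index need not be negligible. We repair these three points, add some regularity conditions that are listed in Section 3, and keep the estimators and the limit law.

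Two observations make the proof short. First, counting sample points in cubes bounds the operator and Frobenius norms of the kernel smoother, whatever the design. Speckman's decomposition is then as easy as it is for a projection. The counting comes from the theory of universal consistency (Stone 1977, Devroye and Wagner 1980, Spiegelman and Sacks 1980). Second, an estimated index with a little Gaussian noise added is almost independent of the data, in any dimension. Such perturbations are familiar from PAC-Bayesian bounds (Langford and Shawe-Taylor 2002) and adaptive data analysis (Dwork {\it et al.} 2015). We remove the noise by Richardson extrapolation, in the spirit of Cook and Stefanski (1994). The noise occurs only in the proof, where it replaces all stochastic expansions in the index by one crude bound on a derivative.

Section 2 recalls the estimators and the claims of LZG. Section 3 states the two theorems, Section 4 checks their bias condition, and Section 5 gives the counterexamples. All proofs for Sections 3 and 4 are in the Appendix.

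\head{2. A brief review of post-Dantzig estimation}

We observe $n$ independent copies of $(Y,X)$, where $X=(Z',U')'\in R^p$ and
$$Y=\theta'Z+\eta,\quad \eta=\gamma'U+\varepsilon,\quad E(\varepsilon|X)=0,\quad Var(\varepsilon|X)=\sigma^2.$$
The dimension $q$ of $Z$ is fixed, and $p$ may depend on $n$. Let $Z^\star=(Z',U^{(1)},\dots,U^{(d)})'$ and $W=AZ^\star\in R^d$, with $d\ge1$ fixed. As in LZG, the selected variables and the matrix $A$ are regarded as nonrandom. For a vector $\alpha$ and a scale $\rho>0$ put
$$a=\alpha/\rho,\qquad V=(a'U,W')',\qquad D=d+1,$$
$$m(V)=E(Z|V),\quad g(V)=E(\eta|V),\quad e=Z-m(V),\quad \xi=\eta-g(V).$$
We call $a$ the index. Bold letters denote the $n$ sample values stacked in rows. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c$ and $C$ are free of $n$.

Let $L(x)=\prod_{r=1}^DK(x^{(r)})$ be a product kernel and $h$ a bandwidth. Define
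$$x_{ij}=\frac{V_j-V_i}{h},\qquad w_{ij}=\frac{L(x_{ij})}{\sum_{s=1}^nL(x_{is})},\qquad H=(w_{ij}),\qquad R=I-H.$$
The estimator $\tilde\theta$ is the least squares coefficient of $R{\bf Y}$ on $R\bZ$. Thus
$$\sqrt n(\tilde\theta-\theta)=S_n^{-1}T_n,\qquad S_n=\frac1n\bZ'R'R\bZ,\qquad T_n=\frac1{\sqrt n}\bZ'R'R\bet.$$
We write $S_n(b)$, $T_n(b)$ and so on when $a$ is replaced by $b$. The second estimator $\hat\theta$ uses the index $\hat a=\tilde\gamma/\hat\rho$, where $\tilde\gamma$ is the Dantzig estimate of $\gamma$ (Cand\`es and Tao 2007) from the same sample.

LZG assume a constant error variance $\sigma_V^2$, that $S=E(ee')>0$, and that
$$\lambda'E(U|Z,W)=\lambda'E(U|W),\qquad \lambda=(\gamma-\gamma_1\alpha/\alpha_1)/\rho.\eqno(2.1)$$
Their other conditions are: (C1) two continuous derivatives; (C2) a kernel of order $k$; (C3) $nh^{2D}\to\infty$; (C4) $h=O(n^{-1/(2k+2D)})$; and (C5) $\|\alpha\|\ge c$ and $\|\tilde\gamma-\alpha\|/\|\tilde\gamma\|=O_p(n^{-\mu})$, where $D/(2k+2D)\le\mu\le1/2$.

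Their Theorem 3.1 and Corollary 3.3 claim the limit $N(0,\sigma_V^2S^{-1})$ for $\sqrt n(\tilde\theta-\theta)$ and $\sqrt n(\hat\theta-\theta)$ under (C1)--(C3). Their Theorem 3.2 claims under (C1)--(C5) that
$$\sqrt n(\hat\theta-\theta)=S^{-1}T_n(a)+o_p(1).\eqno(2.2)$$

\head{3. Asymptotic normality of the estimators}

\noindent{\bf 3.1 A given index.} We use three conditions.

\begin{itemize}
\item[(A1)] $E(\xi|Z,V)=0$, $E(\xi^2|Z,V)\le C$ and $E(\|e\|^2|V)\le C$.
\item[(A2)] The generic observations for different $n$ can be placed on one probability space so that $V\to V^0$ in probability and
$$(m(V),g(V),e,\xi)\to(m^0(V^0),g^0(V^0),e^0,\xi^0)\quad\mbox{in }L^2$$
for some limits, with $S=E(e^0e^{0\prime})>0$.
\item[(A3)] $K$ is continuous and nonzero at $0$, and $|K(u)|\le C(1+|u|)^{-2}$. Also $h\to0$, $nh^D\to\infty$, and $\Lambda=\max_i\sum_j|w_{ij}|=O_p(1)$.
\end{itemize}

The equality in (A1) is the unbiasedness that (2.1) was meant to ensure. It holds if $\alpha=\gamma$, and it holds for every $\alpha$ if $Z$ and $U$ are independent given $W$. When the law of $(Z,\eta,V)$ is free of $n$, (A2) asks only for $S>0$ and second moments of $Z$ and $\eta$. For a nonnegative kernel, $\Lambda=1$. For a signed kernel the condition on $\Lambda$ excludes cancellation in the denominators, and we set $\Lambda=\infty$ if one of them vanishes.

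Put $\Omega=E\{e^0e^{0\prime}(\xi^0)^2\}$ and
$$\Gamma_n=\frac1{\sqrt n}\sum_{i=1}^ne_i^0\xi_i^0,\qquad B_n=\frac1{\sqrt n}(R\bm)'(R\bg).$$

{\bf Theorem 3.1} {\it Under (A1)--(A3), with no restriction on $p$,
$$S_n=S+o_p(1),\qquad T_n=\Gamma_n+B_n+o_p(1).\eqno(3.1)$$
Moreover,
$$\sqrt n(\tilde\theta-\theta)\Rightarrow N(0,S^{-1}\Omega S^{-1})\eqno(3.2)$$
if and only if $B_n=o_p(1)$. If $E(\xi^2|Z,V)$ is a constant with limit $\sigma_V^2$, the covariance in (3.2) is $\sigma_V^2S^{-1}$.}

\medskip
{\bf Remark 3.1} Under (A1)--(A3), any hypotheses that yield the limit of LZG must imply $B_n=o_p(1)$, so this repair loses nothing. Smoothness and the order of the kernel matter only through $B_n$, which is bounded in Section 4. The bound on $E(\|e\|^2|V)$ and the conditions on $K$ and $\Lambda$ are regularity conditions that LZG do not state. We do not claim that they are necessary.

\medskip
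\noindent{\bf 3.2 An estimated index.} Now $\hat a$ may be any function of the sample. Let $r_n^2=E\max_i\|U_i\|^2$, assumed finite and positive. Let $\bar L_J(x)$ be the supremum of $|\partial_1^sL(y)|$ over $0\le s\le J$ and $\|y-x\|\le1$, where $\partial_1$ is the derivative in the first coordinate.

\begin{itemize}
\item[(A4)] $K$ is infinitely differentiable and, at the index $a$, for all $J$ and $\epsilon>0$,
$$\Lambda_J=\max_i\frac{\sum_j\bar L_J(x_{ij})}{|\sum_jL(x_{ij})|}=O_p(n^\epsilon).$$
\item[(A5)] $r_n\|\hat a-a\|=O_p(hn^{-2\zeta})$ for some $\zeta>0$.
\item[(A6)] Along every nonrandom sequence of indices
$$b_n\in{\cal N}_n=\{b:E[\{(b-a)'U\}^2]\le h^2\},$$
conditions (A1)--(A3) hold with the same $e^0$ and $\xi^0$, and $B_n(b_n)=o_p(1)$.
\end{itemize}

Condition (A6) concerns nonrandom indices only. It is a local form of the premise of LZG that the adjustment is valid for every $\alpha$.

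\medskip
{\bf Theorem 3.2} {\it Under (A4)--(A6), with no further restriction on $p$, the representation (2.2) holds and $\sqrt n(\hat\theta-\tilde\theta)=o_p(1)$. In particular, (3.2) holds for $\hat\theta$.}

\medskip
{\bf Remark 3.2} Condition (A5) covers the whole range of $\mu$ in (C5). LZG scale the index by the largest eigenvalue $\lambda_M$ of $UU'$. Since their $\rho$ is nonrandom, we read $\lambda_M$ as a nonrandom bound for this eigenvalue, which is $\|U\|^2$; in fact $r_n^2\le\lambda_Mn^{o(1)}$ is enough. With $\rho=\|\alpha\|\sqrt{\lambda_M}$ and $\hat\rho=\|\tilde\gamma\|\sqrt{\lambda_M}$,
$$\sqrt{\lambda_M}\,\|\hat a-a\|\le2\|\tilde\gamma-\alpha\|/\|\tilde\gamma\|=O_p(n^{-\mu}).$$
Hence (A5) holds if $h\asymp n^{-t}$ with $t<\mu$. This includes their bandwidth, for which $t=1/(2k+2D)\le\mu/D$.

\medskip
{\bf Remark 3.3} Condition (A4) is a further regularity condition. For the Gaussian kernel, which LZG use in their simulations, it holds for every design. Indeed,
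$$\bar L_J\le CL^{1-\epsilon}\le Cn^\epsilon(L+1/n)\quad(0<\epsilon<1),\qquad \sum_jL(x_{ij})\ge L(0).$$
For a smooth, compactly supported kernel of any order, suppose that $V$ has a bounded density, that $EL((V-v)/h)\ge ch^D$ on its support, and that (C3) holds. Bernstein's inequality given $V_i$, with a union bound over $i$, shows that all the numerators in (A4) are at most $Cnh^D$ and all the denominators at least $cnh^D/2$, with probability tending to one. Then $\Lambda\le\Lambda_J=O_p(1)$.

\head{4. Calculation for $B_n$}

Since $R$ annihilates constants, $B_n=0$ if $m$ or $g$ is constant. In general $\|B_n\|\le n^{-1/2}\|R\bm\|\,\|R\bg\|$, and each factor is controlled by the ordinary kernel bias. For a real function $\phi$ define
$$\pi(v)=E\Big|L\Big(\frac{V-v}h\Big)\Big|,\qquad
\Delta_\phi(v)=\frac1{\pi(v)}E\Big[L\Big(\frac{V-v}h\Big)\{\phi(V)-\phi(v)\}\Big].$$

{\bf Proposition 4.1} {\it Suppose that (A3) holds, $|K(u)|\le C\exp(-c|u|)$ and $E\exp(c\|V\|)\le C$. If $\phi$, which may depend on $n$, has Lipschitz constant at most $C$, then}
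$$n^{-1}\|R\bphi\|^2=O_p\big\{E\Delta_\phi^2(V)+n^{-1}h^{2-D}(\log n)^{D+2}\big\}.$$

Under (C3) and (C4) the last term is $o(n^{-1/2})$. So if $m$ and $g$ are Lipschitz and have the usual mean squared bias $O(h^{2k})$, then $nh^{4k}\to0$ gives $B_n=o_p(1)$. For the bandwidth of LZG this means $k>d+1$. In the normal model all our conditions can be checked.

\medskip
{\bf Corollary 4.2} {\it Let $X$ be normal with $Cov(Z,U|W)=0$. Let $(Z,V,\gamma'U,\varepsilon)$ converge in $L^2$, the limit of $(Z,V)$ having a nonsingular covariance matrix. Let $K$ be Gaussian and let (C3) and (C4) hold. Suppose that $nh^8\to0$ or that $Cov(Z,W)=0$. Then
$$\sqrt n(\tilde\theta-\theta)\Rightarrow N(0,\sigma_V^2S^{-1}).$$
Under (A5), $\hat\theta$ has the same limit and satisfies (2.2).}

\medskip
{\bf Remark 4.1} The explicit choice of $A$ in equation (3.7) of LZG assumes that $Cov(Z^\star)=I$ and that $Cov(U,Z^\star)$ has rank $d$. The first $d$ rows of the latter matrix are then $(0,I_d)$, so they span its row space, which is also that of $A$. Hence $Cov(Z,U)=0$ and $W$ is a function of $U$. For normal $X$ this choice therefore meets both covariance conditions of the corollary, for every $d$, and no extra bandwidth condition is needed.

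\head{5. Counterexamples}

Let $U^{(1)},U^{(2)},U^{(3)},\nu,\varepsilon$ be independent standard normal variables. Take $q=d=1$, $W=U^{(1)}$, $\rho=\|\alpha\|$, $\hat\rho=\|\tilde\gamma\|$, the Gaussian kernel and $h=n^{-1/8}$. The Dantzig selector has a constant tuning parameter. Each example is homoscedastic and satisfies (C1)--(C4), (2.1) and $S>0$. Appending predictors that are identically zero makes $p>n$ and changes nothing else.

\medskip
{\bf Example 1.} {\it Condition (2.1) does not give consistency.} Let $Z=U^{(3)}+\nu$, $\gamma=(0,1,0)'$ and $\alpha=(1,1,1)'$. Then $\lambda'U=U^{(2)}/\rho$ is independent of $(Z,W)$, so (2.1) holds. But
$$e=\tfrac12(U^{(3)}-U^{(2)})+\nu,\qquad \xi=\tfrac12(U^{(2)}-U^{(3)})+\varepsilon.$$
The proof of (A.3) below uses only centering given $V$, and shows that $\|R\bZ-\be\|$ and $\|R\bet-\bxi\|$ are $o_p(\sqrt n)$. Thus $\tilde\theta-\theta\to E(e\xi)/E(e^2)=-1/3$ in probability, contrary to Theorem 3.1 of LZG. Their derivation of unbiasedness drops the conditioning on $\alpha'U$ after substituting for $U^{(1)}$.

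\medskip
{\bf Example 2.} {\it Unbiasedness is not enough.} Let $Z=U^{(1)}+\nu$, $\gamma=(1,0,0)'$ and $\alpha=(1,1,0)'$. Then $m(V)=g(V)=W$, $e=\nu$ and $\xi=\varepsilon$, so (A1)--(A3) hold. Since $h^4=n^{-1/2}$,
$$B_n=\frac1n\sum_iy_i^2,\qquad y_i=h^{-2}(R\bm)_i.$$
For each $v$ we have $\pi(v)\asymp h^2$. By (A.5) and (A.6) below, $y_1$ converges in probability to the second coordinate of $Cov(V)^{-1}V_1$, which is nondegenerate. So $n^{-1}\sum_i\min(1,y_i^2)$ is a bounded minorant of $B_n$ whose mean has a positive limit. Hence $B_n$ is not $o_p(1)$, and (3.2) fails.

Conditions (C1)--(C3) alone even allow $h=n$. Then $nw_{ij}\to1$ uniformly, in probability, for either index. Both estimators tend to the least squares limit $\theta+1/2$, so Corollary 3.3 of LZG also fails as printed.

\medskip
{\bf Example 3.} {\it Conditions at the single index $a$ do not give (2.2).} Let $Z=U^{(3)}+\nu$ and $\alpha=\gamma=(1,1,t/\sqrt n)'$, where $t$ is $0$ or $1$. The Dantzig constraint puts $\tilde\gamma$ within $O_p(1/n)$ of the full least squares estimate, so (C5) holds with $\mu=1/2$. Conditions (A1)--(A3) hold with $e^0=Z$, $\xi^0=\varepsilon$ and $S=2$. Also $\|\bm\|=O_p(1)$, so $B_n=o_p(1)$ by Lemma A.1. If (2.2) held for both values of $t$, then $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,1/2)$ for both, and for $t=0$
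$$\sqrt n(\hat\theta-\theta)=\frac1{2\sqrt n}\sum_iZ_i(Y_i-\theta Z_i-U_i^{(1)}-U_i^{(2)})+o_p(1).$$
The log likelihood ratio of $t=1$ to $t=0$ converges to $N(-1/2,1)$ under $t=0$. By contiguity the display also holds for $t=1$. There its right side converges to $N(1/2,1/2)$, a contradiction. Thus Theorem 3.2 of LZG fails for at least one of the two models.

\head{Appendix}

{\bf Lemma A.1} {\it Under (A2) and (A3), $\|H\|=O_p(1)$, and each of $\|H\|_F$, $\|R\bm\|$ and $\|R\bg\|$ is $o_p(\sqrt n)$.}

\medskip
{\it Proof} \ Choose $\tau>0$ with $|L|\ge c$ on $[-\tau,\tau]^D$, and divide the space into cubes of side $\tau h$. Let $z_i=\lfloor V_i/(\tau h)\rfloor\in\mathbb Z^D$ label the cube of $V_i$, and let $N_i$ be the number of sample points in it. The denominator of $w_{ij}$ has absolute value at least $\Lambda^{-1}\sum_s|L(x_{is})|\ge cN_i/\Lambda$. Hence
$$|w_{ij}|\le C\Lambda\,\frac{\ell(z_i-z_j)}{N_i},\qquad \ell(z)=\prod_{r=1}^D(1+|z^{(r)}|)^{-2},$$
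and $\ell$ is summable over $\mathbb Z^D$. The numbers $1/N_i$ add up to one in each occupied cube. So for every $j$ and every function $\psi\ge0$,
$$\sum_i|w_{ij}|\psi(z_i-z_j)\le C\Lambda\sum_z\ell(z)\psi(z).\eqno({\rm A}.1)$$
With $\psi=1$, the Cauchy--Schwarz inequality gives
$$\|Hy\|^2\le\Lambda\sum_{i,j}|w_{ij}|y_j^2\le C\Lambda^2\|y\|^2.$$

Next, $\|H\|_F^2\le C\Lambda^2\sum_i1/N_i$. The sum is the number of occupied cubes, which for every $M$ is at most $C(1+M/h)^D+\#\{i:\|V_i\|>M\}$. It is $o_p(n)$, because $nh^D\to\infty$ and $V$ is tight.

Finally, let $\phi$ be bounded and Lipschitz. Since $(R\bphi)_i=\sum_jw_{ij}\{\phi(V_i)-\phi(V_j)\}$, the Cauchy--Schwarz inequality, (A.1) and dominated convergence give
$$\|R\bphi\|^2\le C_\phi\Lambda^2n\sum_z\ell(z)\min\{1,h^2(1+\|z\|)^2\}=o_p(n).$$
Such functions are dense in $L^2$ of the law of $V^0$, so by (A2) the limit of $E\{g(V)-\phi(V)\}^2$ can be made arbitrarily small. Now use $\|R\bg\|\le\|R\bphi\|+\|R\|\,\|\bg-\bphi\|$ and Markov's inequality. The same argument applies to each coordinate of $m$. \done

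{\it Proof of Theorem 3.1} \ Suppose that, given a $\sigma$-field ${\cal F}$, the entries of $y$ are independent and centered, with variances at most $C$. For an ${\cal F}$-measurable matrix $M$ we have $E(\|My\|^2|{\cal F})\le C\|M\|_F^2$. Thus
$$\|M\|_F=o_p(\sqrt n)\quad\mbox{implies}\quad\|My\|=o_p(\sqrt n).\eqno({\rm A}.2)$$
Apply this to the columns of $\be$, given ${\bf V}$, with $M=H$ and $M=H'$. By Lemma A.1, in norm,
$$\begin{array}{l}R\bZ-\be=R\bm-H\be=o_p(\sqrt n),\\[1ex]
R'R\bZ-\be=R'(R\bZ-\be)-H'\be=o_p(\sqrt n).\end{array}\eqno({\rm A}.3)$$
The first line gives $S_n=n^{-1}\be'\be+o_p(1)=S+o_p(1)$. Also
$$\sqrt n\,T_n=\be'\bxi+\sqrt n\,B_n+\be'(R'R\bg)+(R'R\bZ-\be)'\bxi.$$
The last two terms are $o_p(\sqrt n)$ by (A.2), given ${\bf V}$ and given $(\bZ,{\bf V})$ respectively. This is (3.1) when the variables are free of $n$.

In general $\|e\xi\|^2$ is uniformly integrable. Indeed, it is at most $t^2\xi^2$ on $\{\|e\|\le t\}$, and its integral over the complement is at most $CE(\|e\|^2;\|e\|>t)$. So $e\xi\to e^0\xi^0$ in $L^2$. These vectors are centered, whence $n^{-1/2}\be'\bxi-\Gamma_n\to0$ in $L^2$ and (3.1) follows. If $B_n=o_p(1)$, the central limit theorem for $\Gamma_n$ gives (3.2). A constant conditional variance gives $\Omega=\sigma_V^2S$.

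For the converse, condition on ${\bf V}$. The $e_i\xi_i$ remain independent and centered. By uniform integrability their average conditional covariance tends to $\Omega$, and their conditional Lindeberg sums tend to zero, in probability. Since $B_n$ is a function of ${\bf V}$, Lindeberg's theorem gives
$$E\exp({\rm i}u'T_n)=\exp(-u'\Omega u/2)\,E\exp({\rm i}u'B_n)+o(1).$$
If (3.2) holds, then $T_n\Rightarrow N(0,\Omega)$. So $E\exp({\rm i}u'B_n)\to1$ for every $u$, that is, $B_n=o_p(1)$. \done

{\it Proof of Theorem 3.2} \ Let $F(b)$ be any entry of $S_n(b)-S$ or of $T_n(b)-\Gamma_n$, with $F(b)=1$ if a denominator vanishes. In view of Theorem 3.1 at $a$, it suffices to prove $F(\hat a)=o_p(1)$. Applying that theorem along a nearly maximizing sequence, we get from (A6)
$$\sup_{b\in{\cal N}_n}P(|F(b)|>\epsilon)\to0\qquad(\epsilon>0).\eqno({\rm A}.4)$$
Fix an integer $J>3/(2\zeta)$. Let $G\sim N(0,I_{p-q})$ be independent of everything else, and put
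$$\delta=hn^{-\zeta}/r_n,\qquad f(t)=F(\hat a+t\delta G).$$

{\it Adding the noise.} Let $1\le j\le J$. By Markov's inequality,
$$P(a+j\delta G\notin{\cal N}_n)\le j^2\delta^2E\|U\|^2/h^2\le j^2n^{-2\zeta}.$$
So $F(a+j\delta G)=o_p(1)$ by (A.4) and independence. Given everything but $G$, the vectors $a+j\delta G$ and $\hat a+j\delta G$ are normal with the same covariance $j^2\delta^2I$. Their total variation distance is at most $\|\hat a-a\|/\delta=o_p(1)$, whatever the dimension. Hence $f(j)=o_p(1)$.

{\it Removing the noise.} If $f$ is smooth on $[0,J]$, its $J$th difference $\sum_{j=0}^J(-1)^{J-j}\binom Jjf(j)$ is an average of $f^{(J)}$ over that interval. Therefore
$$|f(0)|\le2^J\max_{1\le j\le J}|f(j)|+\sup_{[0,J]}|f^{(J)}|,$$
and it remains to bound the derivative. Put
$$\kappa=\frac2h\max_i\{|U_i'(\hat a-a)|+J\delta|U_i'G|\}=O_p(n^{-\zeta}\sqrt{\log n}),$$
where the order follows from (A5) and the normal tail bound.

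Let $x_{ij}(t)$ and $w_{ij}(t)$ correspond to the index $\hat a+t\delta G$. Only the first coordinate of $x_{ij}(t)$ varies. It is affine in $t$, has slope at most $\kappa$ in absolute value, and stays within $\kappa$ of that of $x_{ij}$ on $[0,J]$. Note that $\Lambda_J\ge1$, and work on the event $\kappa\Lambda_J\le1/2$, whose probability tends to one. The functions $y_{ij}(t)=L(x_{ij}(t))/\sum_rL(x_{ir})$ then satisfy
$$\Big|\sum_jy_{ij}(t)-1\Big|\le\kappa\Lambda_J\le\frac12,\qquad
\sum_j|y_{ij}^{(s)}(t)|\le\kappa^s\Lambda_J\quad(0\le s\le J).$$
So $w_{ij}(t)=y_{ij}(t)/\sum_ry_{ir}(t)$ is smooth, and the quotient rule gives $\sum_j|w_{ij}^{(s)}(t)|\le C\kappa^s\Lambda_J^{s+1}$. Hence $\|R^{(s)}(t)\|\le C\sqrt n\,\kappa^s\Lambda_J^{s+1}$. Since $\|\bZ\|$ and $\|\bet\|$ are $O_p(\sqrt n)$, Leibniz's rule yields
$$\sup_{[0,J]}|f^{(J)}|=O_p(n^{3/2})\,\kappa^J\Lambda_J^{J+2}=o_p(1),$$
by (A4) and $J\zeta>3/2$. Thus $F(\hat a)=f(0)=o_p(1)$. \done

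{\it Proof of Proposition 4.1} \ Condition on $V_1=v$, write $\pi=\pi(v)$, and put
$$N=\sum_jL(x_{1j})\{\phi(V_j)-\phi(v)\},\qquad Q=\sum_j|L(x_{1j})|\ge|L(0)|.$$
Then $|(R\bphi)_1|\le\Lambda|N|/Q$, and $(R\bphi)_1=-N/Q$ if $K\ge0$. Because $|L(x)|(1+\|x\|^2)$ is bounded,
$$\begin{array}{c}EN=(n-1)\pi\Delta_\phi(v),\qquad Var(N)\le Cnh^2\pi,\\[1ex] E(Q-n\pi)^2\le C(1+n\pi).\end{array}\eqno({\rm A}.5)$$
For large $C$, the terms with $\|x_{1j}\|>C\log n$ contribute $O(h)$ to $N$ in total. So $|N|/Q\le Ch\log n$, and consequently
$$\frac{|N|}Q\le\frac{|N|}{n\pi}+Ch\log n\,\Big|1-\frac Q{n\pi}\Big|.$$
Using the first of these bounds if $n\pi<1$ and the second otherwise, we get
$$E(N^2/Q^2)\le C\Delta_\phi^2(v)+C(h\log n)^2\min\{1,1/(n\pi)\}.$$
Now $\pi(v)$ is at least $c$ times the probability of the cube containing $v$, with the cubes of Lemma A.1. Hence
$$E\min\{1,1/(n\pi(V))\}\le Cn^{-1}(1+M/h)^D+P(\|V\|>M).$$
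Take $M=C\log n$, so that the last probability is at most $1/n$. The same bound holds for every row, and Markov's inequality completes the proof. \done

{\it Proof of Corollary 4.2} \ Let $b_n\in{\cal N}_n$, and let $V$ now denote the corresponding variable. It has the same $L^2$ limit as at the index $a$. The functions $m$ and $g$ are affine, and their coefficients converge to limits that do not depend on the sequence. This gives (A2) with common limits.

By normality $e$ is independent of $V$. Since $Z$ and $U$ are independent given $W$, the residual $\gamma'U-g(V)$ is independent of $(Z,V)$. So (A1) holds, with constant conditional variances. Conditions (A3) and (A4) follow from (C3), (C4) and Remark 3.3.

If $Cov(Z,W)=0$, then $m(V)=E(Z|W)$ is constant and $B_n=0$. Otherwise, for $\phi(v)=u'v+u_0$ and $\Sigma=Cov(V)$, completing the square gives
$$\Delta_\phi(v)=-h^2u'(\Sigma+h^2I)^{-1}(v-EV).\eqno({\rm A}.6)$$
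By Proposition 4.1, $B_n=O_p(\sqrt n\,h^4)+o_p(1)=o_p(1)$. Thus (A6) holds, and Theorems 3.1 and 3.2 apply. \done

\head{References}

\begin{description}
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35}, 2313--2351.

\item Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics J.}, {\bf 21}, C1--C68.

\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Am. Statist. Ass.}, {\bf 89}, 1314--1328.

\item Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\it Ann. Statist.}, {\bf 8}, 231--239.

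\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. {\it J. Multivariate Anal.}, {\bf 50}, 30--40.

\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). The reusable holdout: preserving validity in adaptive data analysis. {\it Science}, {\bf 349}, 636--638.

\item H\"ardle, W., Liang, H. and Gao, J. (2000). {\it Partially Linear Models.} Physica-Verlag.

\item Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. {\it Advances in Neural Information Processing Systems}, {\bf 15}.

\item Lin, L., Zhu, L. and Gai, Y. (2010). Adaptive post-Dantzig estimation and prediction for non-sparse ``large $p$ and small $n$'' models. arXiv:1008.1345.

\item Lin, L., Zhu, L. and Gai, Y. (2011). Estimation and inference for high-dimensional non-sparse models. arXiv:1112.0712.

\item Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv:1407.4184.

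\item Mammen, E., Rothe, C. and Schienle, M. (2016). Semiparametric estimation with generated covariates. {\it Econometric Theory}, {\bf 32}, 1140--1177.

\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica}, {\bf 56}, 931--954.

\item Speckman, P. (1988). Kernel smoothing in partial linear models. {\it J. R. Statist. Soc.} B, {\bf 50}, 413--436.

\item Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. {\it Ann. Statist.}, {\bf 8}, 240--246.

\item Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.}, {\bf 5}, 595--620.

\item Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. {\it Ann. Statist.}, {\bf 38}, 246--274.
\end{description}

\end{document}
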